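# Sharp convergence rates for nearest-neighbor initialization in inverse medium scattering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The training set of a scattering neural operator can also be used for inversion: given a far-field pattern, one returns the stored contrast whose pattern is closest. Furuya and Wang proposed this rule to initialize ensemble Kalman inversion. We determine its accuracy in three dimensions. For $N$ independent samples from an arbitrary distribution on a ball of $H^s$, $s>3/2$, the worst-case expected $L^2$ error is of exact order $(\log N/\log\log N)^{-s/5}$. Averaging several neighbors does not improve it. In the Born approximation the exact order is $(\log N/\log\log N)^{-s/4}$. Thus multiple scattering, however weak, changes the exponent and slows the method down.

## 1 Introduction

A surrogate for the far-field map is trained on a library of contrasts $q_1,\dots,q_N$ and their far-field patterns. Once the library exists, an unknown contrast $q$ can be estimated by looking it up:

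$$\hat q=q_{j_0},\qquad j_0=\operatorname*{argmin}_{1\le j\le N}\|u^\infty_q-u^\infty_{q_j}\|_{L^2(\mathbb S^2\times\mathbb S^2)}. \tag{1}$$

Furuya and Wang [7, (19)] use (1) as the mean of the distribution that initializes ensemble Kalman inversion (EKI). They regard $\hat q$ as an estimator of $q$ but do not estimate its error. The initialization matters, because EKI never leaves the span of its initial ensemble [10].

We ask how fast $\hat q$ converges to $q$ as the library grows, and whether the nonlinearity of the scattering problem affects the answer.

### 1.1 Related works

Upper bounds for nearest-neighbor rules in terms of covering numbers are due to Kulkarni and Posner [14]. Biau, Cérou and Guyader obtained logarithmic rates in function spaces [3] and interpreted approximate Bayesian computation as a nearest-neighbor search in data space [4]. For inverse scattering, Meng [16] uses an ensemble Kalman filter to improve an inverse Born solution.

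Logarithmic stability for far-field data goes back to Stefanov [20], following Alessandrini [2], and was refined in [9, 12]. Mandache [15] introduced covering estimates for the data to show that logarithmic stability is unavoidable, even for radial potentials; see also [13]. Isaev [11, Remark 4.2] bounded the $\epsilon$-entropy of three-dimensional far-field patterns by $C|\log\epsilon|^5\log|\log\epsilon|$. A recent upper bound of this type for measurable conductivities is [18, Theorem 3].

Together, these results bound the error of (1) by a negative power of $\log N$. They do not identify the power. We know of no earlier analysis of (1), and of no lower bound beyond the rate $(\log N)^{-s/3}$ that follows from the entropy of a Sobolev ball [5].

### 1.2 Our results and contributions

Theorem 4.1 gives matching upper and lower bounds, for every wavenumber and without a smallness assumption. The last two rows of the following table are new.

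| Library member selected | Worst-case expected $L^2$ error |
|---|---|
| closest contrast (requires knowing $q$) | $(\log N)^{-s/3}$ |
| closest pattern, Born model | $(\log N/\log\log N)^{-s/4}$ |
| closest pattern, full model | $(\log N/\log\log N)^{-s/5}$ |

The contrasts in the lower bound tend to zero uniformly. The gap between the two models therefore occurs inside the contraction regime of [7].

The main work is the lower bound. We construct a spherical shell whose sign has almost no effect on the data, and place a tiny random inclusion at its center. The inclusion is negligible in $L^2$, but the search spends the whole library on matching it and returns the wrong sign about as often as the right one. At the relevant precision the inclusion has about $L^3$ visible parameters in the Born model, where $L$ is the frequency of the shell. A weak grating raises this number to about $L^4$ in the full model. The use of a grating to make more information visible is familiar in optical tomography [19].

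Section 2 proves covering and stability estimates. Section 3 defines the estimators. Section 4 states and proves the main theorem. Section 5 treats a fixed sampling distribution, noisy data, and libraries computed by a surrogate.

## 2 Scattering problem

Let $D\subset\mathbb R^3$ be a bounded domain, let $k,Q,M>0$, and let $s>3/2$. We work with the class of [7] under an additional Sobolev bound:

$$X:=\{q:\ \operatorname{supp}q\subset D,\ |q|\le Q,\ \operatorname{Re}(1+q)>0,\ \operatorname{Im}q\ge0,\ \|q\|_{H^s(\mathbb R^3)}\le M\}.$$

Write $V=k^2q$, and let $\Phi$ be the integral operator with kernel $\Phi(x,y)=e^{\mathbf ik|x-y|}/(4\pi|x-y|)$. An incident field $u^{\rm inc}$ produces the total field $(I-\Phi V)^{-1}u^{\rm inc}$. The inverse exists on $L^2(D)$ for every bounded $V$ with $\operatorname{Im}V\ge0$; see the proof of [6, Theorem 8.7]. It is uniformly bounded for $q\in X$, because $X$ is relatively compact in the supremum norm.

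Let $u_q(\cdot,\theta)$ be the total field for $e^{\mathbf ik\theta\cdot x}$. The far-field map and its Born approximation are

$$F(q)(\theta,\hat x)=\frac1{4\pi}\int e^{-\mathbf ik\hat x\cdot y}V(y)u_q(y,\theta)\,dy,\qquad F_B(q)(\theta,\hat x)=\frac1{4\pi}\int e^{\mathbf ik(\theta-\hat x)\cdot y}V(y)\,dy.$$

Norms of patterns are taken in $L^2(\mathbb S^2\times\mathbb S^2)$. The resolvent identity and the symmetry of the kernel give

$$F(q)(\theta,\hat x)-F(q')(\theta,\hat x)=\frac1{4\pi}\int (V-V')(y)\,u_q(y,\theta)\,u_{q'}(y,-\hat x)\,dy. \tag{2}$$

A translation and a dilation multiply all distances between patterns by one constant, and change the norms of contrasts by bounded factors. Since $M$ is arbitrary, we may assume

$$k\le1,\qquad \overline{B_1}\subset D\subset B_R,$$

where $B_r$ is the ball of radius $r$ about the origin. Throughout, $c,C>0$ depend only on $D,k,Q,M,s$, and $L$ is a sufficiently large integer.

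### 2.1 Partial waves

Let $\{Y_i\}$ be a real orthonormal basis of spherical harmonics, with $Y_i$ of degree $l_i$. Put

$$a_l=\frac{k^l}{(2l+1)!!},\qquad e_i(x)=a_{l_i}^{-1}j_{l_i}(k|x|)Y_i(\hat x)=\mathcal J_{l_i}(k|x|)\,|x|^{l_i}Y_i(\hat x).$$

Poisson's integral for the spherical Bessel function gives $|\mathcal J_l(t)|\le1$ and $\mathcal J_l(t)\ge1-t^2/(4l+6)$. The $e_i$ are orthogonal on each $B_r$.

Let $u_i,u_i'$ be the total fields of $q,q'$ for the incident field $e_i$. Expanding the plane waves in (2), we obtain

$$\|F(q)-F(q')\|^2=(4\pi)^2\sum_{i,j}a_{l_i}^2a_{l_j}^2\Big|\int(V-V')u_iu_j'\Big|^2. \tag{3}$$

The same formula holds for $F_B$, with $u_i=u_i'=e_i$.

**Proposition 2.1.** *The set $X$ has a Borel partition into at most $\exp(CL^5\log L)$ cells whose images under $F$ have diameter at most $L^{-3L}$. For $F_B$, $\exp(CL^4\log L)$ cells suffice.*

*Proof.* We have $|\int Vu_ie_j|\le CR^{l_i+l_j}$. Hence the components of $F(q)$ with $\max(l_i,l_j)>4L$ have total norm at most $(C/L)^{4L}\le L^{-3L}/4$. The other components lie in a bounded subset of a Euclidean space of dimension $n=O(L^4)$. Such a set splits into $(CL^{3L})^n$ pieces of diameter at most $L^{-3L}/2$.

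For $F_B$, replace the Fourier transform of $V$ by its Taylor polynomial of degree $4L$. The error is again at most $(C/L)^{4L}$, and now $n=O(L^3)$. □

### 2.2 A stability estimate

We need logarithmic stability in its sharp form, so we include a proof. It follows the method of [2, 9, 20]. The remainder is absorbed into the left-hand side, in the spirit of [1, 17].

**Proposition 2.2.** *If $q,q'\in X$ and $\|F(q)-F(q')\|\le5L^{-3L}$, then $\|q-q'\|_{L^2}\le CL^{-s}$. The same holds for $F_B$.*

*Proof.* Put $g=V-V'$. Let $\psi$ solve $(\Delta+k^2+V)\psi=0$ in $B_{3R}$, and write $\|\psi\|$ for its $L^2(B_{3R})$ norm. The function $\psi-\Phi V\psi$ solves the Helmholtz equation, so it equals $\sum b_ie_i$. Since $\|e_i\|_{L^2(B_{3R})}\ge c(2R)^{l_i}$, we have $|b_i|\le C(2R)^{-l_i}\|\psi\|$. Therefore

$$\Big\|\psi-\sum_{l_i\le L}b_iu_i\Big\|_{L^2(D)}\le CL2^{-L}\|\psi\|.$$

Treat a solution $\psi'$ for $V'$ in the same way. By (3) and $a_L^{-2}\le(CL)^{2L}$,

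$$\Big|\int g\psi\psi'\Big|\le C\big(a_L^{-2}L^{-3L}+L2^{-L}\big)\|\psi\|\|\psi'\|\le CL2^{-L}\|\psi\|\|\psi'\|. \tag{4}$$

We use complex geometrical optics solutions [8, 21]. If $\zeta\in\mathbb C^3$, $\zeta\cdot\zeta=k^2$, and $t=|\operatorname{Im}\zeta|$ is large, there is a solution

$$\psi=e^{\mathbf i\zeta\cdot x}(1+r),\qquad \|r\|_{H^s(B_{3R})}\le C/t.$$

Indeed, Hähner's inverse of $\Delta+2\mathbf i\zeta\cdot\nabla$ on a cube is a Fourier multiplier of size $O(1/t)$, and $H^s$ is an algebra, so the Neumann series for $r$ converges in $H^s$.

For $|\xi|\le t$, choose orthonormal vectors $n_1,n_2\perp\xi$ and set

$$\zeta,\zeta'=-\xi/2\pm\big(\mathbf it\,n_1+(t^2+k^2-|\xi|^2/4)^{1/2}n_2\big).$$

On $D$ we then have $\psi\psi'=e^{-\mathbf i\xi\cdot x}(1+r_\xi)$, with $\|r_\xi\|_{H^s(\mathbb R^3)}\le C/t$. Apply (4), and estimate $\hat g*\hat r_\xi$ by the Cauchy–Schwarz inequality:

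$$|\hat g(\xi)|^2\le C\big(L2^{-L}e^{6Rt}\big)^2+\frac C{t^2}\int|\hat g(\xi')|^2(1+|\xi-\xi'|)^{-2s}\,d\xi'.$$

Integrate over $|\xi|\le t$, using $2s>3$, and use the $H^s$ bound for $|\xi|>t$. This gives

$$\|g\|_{L^2}\le Ct^{3/2}L2^{-L}e^{6Rt}+Ct^{-1}\|g\|_{L^2}+Ct^{-s}.$$

The choice $t=L/(12R)$ proves the claim. For $F_B$, use $\psi=e^{\mathbf i\zeta\cdot x}$ and $\psi'=e^{\mathbf i\zeta'\cdot x}$. □

## 3 Nearest-neighbor estimators

### 3.1 Motivation

We assume that the unknown and the training contrasts are drawn independently from one distribution $\mu$, and we seek a guarantee valid for every $\mu$ on $X$. We also allow an average of several neighbors, which would be the mean of an initial ensemble taken directly from the library.

### 3.2 Definition of the estimators

**Definition 3.1.** *Let $\mathcal F\in\{F,F_B\}$ and $1\le m\le N$. Let $q,q_1,\dots,q_N$ be independent with law $\mu$. Let $S$ consist of the $m$ indices for which $\|\mathcal F(q)-\mathcal F(q_j)\|$ is smallest, with ties broken by index. Define*

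$$\hat q=\frac1m\sum_{j\in S}q_j,\qquad \mathcal R_{N,m}(\mathcal F)=\sup_\mu\ \mathbb E\|q-\hat q\|_{L^2},$$

*where $\mu$ ranges over the Borel probability measures on $X$.*

The rule (1) is the case $\mathcal F=F$, $m=1$. For $\mathcal F=F_B$, both the observation and the library follow the Born model.

## 4 Quantitative convergence theorem

### 4.1 Main result

**Theorem 4.1.** *There are $c,C,N_0>0$, depending only on $D,k,Q,M,s$, such that for $N\ge N_0$ and $1\le m\le\sqrt N$,*

$$c\Big(\frac{\log N}{\log\log N}\Big)^{-s/5}\le\mathcal R_{N,m}(F)\le C\Big(\frac{\log N}{\log\log N}\Big)^{-s/5} \tag{5}$$

*and*

$$c\Big(\frac{\log N}{\log\log N}\Big)^{-s/4}\le\mathcal R_{N,m}(F_B)\le C\Big(\frac{\log N}{\log\log N}\Big)^{-s/4}. \tag{6}$$

*The lower bounds hold for all $1\le m\le N$. They are attained by distributions on smooth real contrasts whose supremum norms tend to zero as $N\to\infty$.*

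Thus the library size that guarantees an expected error $\epsilon$ satisfies $\log N\asymp\epsilon^{-5/s}\log(1/\epsilon)$. In the Born model it satisfies $\log N\asymp\epsilon^{-4/s}\log(1/\epsilon)$.

### 4.2 Proof of Theorem 4.1

Step 1 proves the upper bounds. Step 2 gives a criterion for the search to miss a sign. Steps 3–5 verify it for $F$, and Step 6 verifies it for $F_B$. We write $F[V]=F(V/k^2)$, and likewise for $F_B$.

**Step 1.** We use the standard covering argument; compare [14]. Take the partition of Proposition 2.1, with $K$ cells. At most $Km$ of the points $q,q_1,\dots,q_N$ lie in cells containing at most $m$ of these points. By exchangeability, the cell of $q$ contains at least $m$ library members, except with probability at most $Km/(N+1)$.

When it does, every selected neighbor has misfit at most $L^{-3L}$. Proposition 2.2 yields

$$\mathbb E\|q-\hat q\|_{L^2}\le CL^{-s}+2MKm/N.$$

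Take the largest $L$ for which Proposition 2.1 guarantees $K\le N^{1/4}$. This proves the upper bounds in (5) and (6).

**Step 2.** Two contrasts with close patterns do not by themselves force an error, because a tiny difference can still decide between almost equidistant neighbors. The next lemma controls these near ties.

**Lemma 4.1.** *Let $0<\sigma\le1/400$ and $1\le n\le1/\sigma$. Let $\mathbb B\subset\mathbb R^n$ be the closed ball of radius $\sigma^2$ about $0$. Suppose that $f_+,f_-$ are $C^1$ maps from $\mathbb B$ to a Hilbert space and that, for all $y\in\mathbb B$ and $h\in\mathbb R^n$,*

$$\|Df_+(0)h\|\ge\sigma|h|,\qquad \|Df_+(y)-Df_+(0)\|\le\sigma/4,\qquad\|Df_+(y)\|\le1/\sigma, \tag{7}$$

$$\|f_+(y)-f_-(y)\|\le\sigma^8. \tag{8}$$

*Let $(y,\omega),(y_1,\omega_1),\dots,(y_N,\omega_N)$ be independent and uniform on $\mathbb B\times\{\pm1\}$, where $m\le N\le\sigma^{-n}/8$. Let $S$ consist of $m$ indices minimizing $\|f_\omega(y)-f_{\omega_j}(y_j)\|$, and put $\bar\omega_S=m^{-1}\sum_{j\in S}\omega_j$. Then*

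$$\mathbb E|\omega-\bar\omega_S|\ge\tfrac12.$$

*Proof.* Condition on $y$. Set $d(y')=\|f_+(y')-f_+(y)\|$ and $G(t)=\mathbb P(d(y_1)\le t)$.

Consider a ray $y+rh$ with $|h|=1$. Both $(f_+(y+rh)-f_+(y))/r$ and $Df_+(y+rh)h$ lie within $\sigma/4$ of $Df_+(0)h$. Hence, inside $\mathbb B$,

$$\frac{3\sigma}4r\le d(y+rh)\le\frac r\sigma,\qquad \frac{\partial}{\partial r}d(y+rh)\ge\frac\sigma4.$$

In particular, $G$ is continuous.

Let $r_h(t)$ be the length of the part of the ray in $\mathbb B\cap\{d\le t\}$. Replacing $t$ by $t+4\sigma^8$ increases $r_h(t)$ by at most $16\sigma^7$. If it increases at all, then $r_h(t)\ge\sigma t$. Polar coordinates give

$$G(t+4\sigma^8)\le(1+32\sigma^2)^nG(t)\le\tfrac98G(t)\qquad\text{for }t\ge\sigma^4/2. \tag{9}$$

The event $E$ that $|y_j-y|\ge\sigma^3$ for all $j$ has probability at least $1-N\sigma^n\ge7/8$. On $E$, every $d(y_j)$ is at least $\sigma^4/2$.

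Let $S_0$ consist of the $m$ indices with the smallest $d(y_j)$. This set does not depend on the signs, so $\mathbb E[\omega\bar\omega_{S_0}]=0$. If $m=N$, then $S=S_0$.

Suppose that $m<N$. The variables $U_j=G(d(y_j))$ are independent and uniform on $[0,1]$. Let $U$ be the $m$-th smallest. By (8), each actual misfit differs from $d(y_j)$ by at most $2\sigma^8$. Thus $j\in S\setminus S_0$ implies

$$d(y_j)\le\max_{i\in S_0}d(y_i)+4\sigma^8.$$

On $E$, (9) then gives $U<U_j\le\frac98U$. Given $U$, the $N-m$ larger values are uniform on $(U,1)$. Since $U$ has the law $\mathrm{Beta}(m,N-m+1)$, the expected number of such indices is at most

$$\frac{N-m}8\,\mathbb E\frac U{1-U}=\frac m8.$$

Including the complement of $E$, we get $\mathbb E|S\setminus S_0|\le m/4$. Therefore

$$\mathbb E|\omega-\bar\omega_S|=1-\mathbb E[\omega\bar\omega_S]\ge1-\frac2m\mathbb E|S\setminus S_0|\ge\frac12.\qquad\square$$

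From now on we set

$$\sigma=L^{-153L},\qquad\lambda=700L,\qquad\Sigma=\{1/2<|x|<1\}.$$

The numerical constants are not optimized.

**Step 3.** We construct a shell whose sign is almost invisible, whatever small inclusion lies at its center.

**Lemma 4.2.** *There is a real radial $P\in C_c^\infty(\Sigma)$ with*

$$\|P\|_{L^2}=c_0L^{-s},\qquad\|P\|_{H^s}\le k^2M/2,\qquad\|P\|_\infty\le CL^{1/2-s}, \tag{10}$$

*where $c_0>0$ is independent of $L$, such that*

$$\|F[W+P]-F[W-P]\|\le\sigma^8$$

*for every real $W$ supported in $B_{4/L}$ with $\|W\|_\infty\le1/L$.*

*Proof.* Divide $(1/2,1)$ into $4\lambda+5$ equal intervals, and place a rescaled copy of a fixed smooth bump in each. Let $\mathcal E$ be the real span of the resulting radial functions. On $\mathcal E$, scaling and interpolation give

$$\|P\|_{H^s}\le CL^s\|P\|_{L^2},\qquad\|P\|_\infty\le CL^{1/2}\|P\|_{L^2}.$$

For small $c_0$, every $P$ on the sphere $\|P\|_{L^2}=c_0L^{-s}$ of $\mathcal E$ therefore satisfies (10).

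Let $T_l(P)$ be the real $2\times2$ matrix that carries Cauchy data at $r=1/2$ to Cauchy data at $r=1$ for

$$g''+\big(k^2+P-l(l+1)r^{-2}\big)g=0. \tag{11}$$

The map $P\mapsto(T_l(P))_{0\le l\le\lambda}$ is continuous from a sphere of dimension $4\lambda+4$ to $\mathbb R^{4\lambda+4}$. By the Borsuk–Ulam theorem, some $P$ satisfies $T_l(P)=T_l(-P)$ for all $l\le\lambda$.

Let $g_\pm$ solve (11) with $\pm P$, for some $l\le\lambda$. The common transfer matrix has determinant one, so $g_+g_-'-g_+'g_-$ takes the same value at both endpoints. Its derivative is $2Pg_+g_-$. Hence

$$\int_{1/2}^1Pg_+g_-\,dr=0. \tag{12}$$

Let $u_\pm$ be the plane-wave total fields of $W\pm P$. Let $\Pi$ project onto spherical harmonics of degree greater than $\lambda$. On $\Sigma$, the spherical harmonic coefficients of $ru_\pm$ solve (11) with $\pm P$. By (2) and (12),

$$\big(F[W+P]-F[W-P]\big)(\theta,\hat x)=\frac1{2\pi}\int_\Sigma P\;\Pi u_+(\cdot,\theta)\;\Pi u_-(\cdot,-\hat x). \tag{13}$$

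On $L^2(\Sigma)$, the operator $\Phi P$ commutes with $\Pi$ and has norm at most $1/2$. The Lippmann–Schwinger equation gives

$$\|\Pi u_\pm\|_{L^2(\Sigma)}\le2\|\Pi e^{\mathbf ik\theta\cdot x}\|_{L^2(\Sigma)}+2\|\Pi\Phi(Wu_\pm)\|_{L^2(\Sigma)}.$$

The projection $\Pi$ annihilates the Taylor polynomial of degree $\lambda$ of the plane wave. It also annihilates $\partial_y^\alpha\Phi(x,0)$ for $|\alpha|\le\lambda$, since on each sphere this is a polynomial in $x$ of degree at most $\lambda$. For $x\in\Sigma$ and $|y|\le4/L$, the Taylor remainder of $\Phi(x,y)$ in $y$ is at most $(C/L)^\lambda$. The fields $u_\pm$ are uniformly bounded, so $\|\Pi u_\pm\|_{L^2(\Sigma)}\le(C/L)^\lambda$.

The norm of (13) is thus at most $(C/L)^{1400L}\le L^{-1224L}=\sigma^8$. □

**Step 4.** We now construct an inclusion with about $L^4$ visible parameters. Let $\mathcal S_L$ be the space of real symmetric matrices $(A_{ij})_{l_i,l_j\le L}$, with the Hilbert–Schmidt norm $|A|$. Its dimension lies between $L^4/2$ and $L^4$.

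**Lemma 4.3.** *Let $P$ be as in Lemma 4.2. There are a real $W_0\in C_c^\infty(B_{4/L})$ and a linear map $A\mapsto H_A$ from $\mathcal S_L$ to the real functions in $C_c^\infty(B_{2/L})$ such that*

$$\|W_0\|_{H^s}\le L^{-2L},\qquad\|H_A\|_{H^s}\le L^C|A|,\qquad\|DF[W_0+P]H_A\|\ge\sigma|A|.$$

*Proof.* We use the standard interior estimate for a solution of the Helmholtz equation in $B_{3r}$, $r\le1/3$:

$$\sup_{B_{2r}}|\partial^\alpha h|\le C(C|\alpha|/r)^{|\alpha|}\sup_{B_{3r}}|h|. \tag{14}$$

Note that $|e_i|\le L$ on $B_1$ when $l_i\le L$. Fix a Gevrey cutoff $\varphi\in C_c^\infty(B_2)$ with $0\le\varphi\le1$, $\varphi=1$ on $B_{3/2}$, and $|\partial^\alpha\varphi|\le C(C|\alpha|^2)^{|\alpha|}$.

*(a) The grating.* Define

$$\mathcal W=L^{-10}\Big\{1+\frac\nu{5L}:\ \nu=0,\dots,5L-1\Big\}^3,\qquad\zeta_w=\frac{2w}{|w|^2}.$$

Sums over $w$ run over $\mathcal W\cup(-\mathcal W)$. We have $|\zeta_w|\asymp L^{10}$, and distinct $\zeta_w$ are at least $cL^9$ apart. Put

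$$\eta=L^{-40L},\qquad W_0(x)=\eta\,\varphi(Lx/2)\sum_we^{\mathbf i\zeta_w\cdot x}.$$

This function is real and satisfies the stated bound.

*(b) The fields in the inclusion.* Let $l_i\le L$. By rotational symmetry, $(I-\Phi P)^{-1}e_i=\gamma_ie_i$ in $B_{1/2}$ for some $\gamma_i\in\mathbb C$. The norm of this field in $L^2(B_1)$ is at least $\frac12\|e_i\|_{L^2(B_1)}\ge cL^{-1/2}$. Gronwall's inequality for $(g,g'/L)$ in (11) bounds the same norm by $e^{CL}|\gamma_i|$. Hence

$$|\gamma_i|\ge e^{-CL}. \tag{15}$$

Let $u_i$ be the total field of $W_0+P$ for $e_i$, and set $v_i=u_i/\gamma_i$. The operator $\Phi_P=(I-\Phi P)^{-1}\Phi$ is uniformly bounded on $L^\infty(B_1)$. Uniformly on $B_{4/L}$,

$$v_i=e_i+\Phi_PW_0v_i=e_i+\Phi_PW_0e_i+O(L^C\eta^2).$$

In $B_{3/L}$, the function $\Phi_PW_0e_i$ satisfies

$$(-\Delta-k^2)\Phi_PW_0e_i=\eta\sum_we^{\mathbf i\zeta_w\cdot x}e_i.$$

We solve this equation approximately. Set

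$$g_{i,w}=|\zeta_w|^{-2}\sum_{\nu<5L}(\mathbf iw\cdot\nabla)^\nu e_i.$$

This function solves the Helmholtz equation, and $w=2\zeta_w/|\zeta_w|^2$. Therefore

$$(-\Delta-k^2)\big(e^{\mathbf i\zeta_w\cdot x}g_{i,w}\big)=e^{\mathbf i\zeta_w\cdot x}|\zeta_w|^2(1-\mathbf iw\cdot\nabla)g_{i,w}=e^{\mathbf i\zeta_w\cdot x}\big(e_i-(\mathbf iw\cdot\nabla)^{5L}e_i\big).$$

By (14), the last term is at most $CL(CL^{-9})^{5L}\le\eta$. Correcting this defect by a volume potential over $B_{3/L}$, we obtain

$$v_i=e_i+\eta h_i+\eta\sum_we^{\mathbf i\zeta_w\cdot x}g_{i,w}+O(L^C\eta^2)\quad\text{in }B_{3/L}, \tag{16}$$

where $h_i$ solves the Helmholtz equation there and $|h_i|\le L^C$.

*(c) Products of the fields.* Define

$$p_A=\operatorname{Re}\sum_{i,j}A_{ij}v_iv_j,\qquad H_A(x)=\varphi(Lx)p_A(x).$$

In $B_{3/L}$ the $v_i$ solve $(\Delta+k^2+W_0)v_i=0$, and any fixed number of derivatives of $W_0$ is uniformly bounded. Interior elliptic estimates give $\|H_A\|_{H^s}\le L^C|A|$.

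Assume from now on that $|A|=1$, and put

$$\mathcal A(x,y)=\sum_{i,j}A_{ij}e_i(x)e_j(y),\qquad Z(x,w)=\sum_{\nu<5L}(\mathbf iw\cdot\nabla_y)^\nu\mathcal A(x,y)\big|_{y=x}.$$

By (16) and the symmetry of $A$,

$$p_A=z_0+\sum_we^{\mathbf i\zeta_w\cdot x}z_w+O(L^C\eta^2), \tag{17}$$

where

$$z_0=\sum_{i,j}A_{ij}e_i(e_j+2\eta\operatorname{Re}h_j),\qquad z_w=2\eta|\zeta_w|^{-2}Z(\cdot,w).$$

The oscillatory sum in (17) is real because $z_{-w}=\overline{z_w}$. Without the grating, $p_A$ would contain only the diagonal values $\mathcal A(x,x)$. The amplitudes $z_w$ also record derivatives across the diagonal.

*(d) One amplitude is not too small.* We have $\|e_i\|_{L^2(B_{1/L})}\ge L^{-L-3}$. By orthogonality,

$$\|\mathcal A\|_{L^2(B_{1/L}\times B_{1/L})}\ge L^{-2L-6}.$$

Expand $\mathcal A(x,y)$ in $y$ about $x$, keeping the degrees below $3L$. By (14), the remainder on $B_{1/L}\times B_{1/L}$ is at most $L^C(C/L)^{3L}$. Hence some $\beta$ with $|\beta|<3L$ satisfies

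$$\big\|\partial_y^\beta\mathcal A(x,y)|_{y=x}\big\|_{L^2(B_{1/L})}\ge L^{-3L}.$$

The polynomial $w'\mapsto Z(\cdot,L^{-10}w')$ has degree less than $5L$. Its coefficient of $(w')^\beta$ is

$$\mathbf i^{|\beta|}L^{-10|\beta|}\frac{|\beta|!}{\beta!}\,\partial_y^\beta\mathcal A\big|_{y=x}.$$

The Lagrange polynomials for the nodes $1+\nu/(5L)$ have coefficients bounded by $C^L$. Interpolation in each of the three variables shows that $\|Z(\cdot,w)\|_{L^2(B_{1/L})}\ge C^{-L}L^{-33L}$ for some $w\in\mathcal W$. For this $w$,

$$\|z_w\|_{L^2(B_{1/L})}\ge L^{-74L}. \tag{18}$$

*(e) Different frequencies do not cancel.* Let $z,z'$ be the amplitudes of two distinct frequencies in (17), where the frequency zero is allowed. By (14) and the choice of $\varphi$, the derivatives of order $\nu$ of $\varphi(Lx)z\overline{z'}$ are at most $L^C(CL\nu^2)^\nu$. The frequencies differ by at least $cL^9$. Integrating by parts $\nu=L^2$ times bounds the corresponding cross term in $L^2(\varphi(Lx)dx)$ by

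$$L^C(CL^{-4})^{L^2}\le e^{-L^2}.$$

There are at most $L^C$ cross terms, and the error in (17) is $O(L^{C-80L})$. Thus (18) gives

$$\int\varphi(Lx)\,p_A^2\,dx\ge L^{-150L}.$$

Finally, differentiate (3), keep the terms with $l_i,l_j\le L$, and apply the Cauchy–Schwarz inequality and (15):

$$\|DF[W_0+P]H_A\|\ge a_L^2\min_i|\gamma_i|^2\,\Big|\sum_{i,j}A_{ij}\int H_Av_iv_j\Big|\ge L^{-3L}\int\varphi(Lx)\,p_A^2\,dx\ge\sigma.\qquad\square$$

**Step 5.** For $A\in\mathcal S_L$ with $|A|\le\sigma^2$, and for $\omega=\pm1$, set

$$q_{A,\omega}=k^{-2}(\omega P+W_0+H_A),\qquad f_\omega(A)=F(q_{A,\omega}).$$

The $H^s$ and supremum norms of $W_0+H_A$ are at most $L^{-L}$. By (10), these smooth real contrasts belong to $X$ and tend to zero uniformly as $L\to\infty$. Let $\mu_L$ be their law when $(A,\omega)$ is uniform.

Near zero in $L^\infty(B_1)$, the Born series shows that $F$ has bounded first and second derivatives. Those of $f_+$ are therefore at most $L^C$, and

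$$\|Df_+(A)-Df_+(0)\|\le L^C\sigma^2\le\sigma/4.$$

Lemma 4.3 now gives (7), and Lemma 4.2 gives (8).

Since $n=\dim\mathcal S_L\ge L^4/2$, Lemma 4.1 applies whenever $m\le N\le\exp(L^5\log L)$. It yields

$$\mathbb E\|q-\hat q\|_{L^2}\ge k^{-2}\Big(\|P\|_{L^2}\,\mathbb E|\omega-\bar\omega_S|-2L^{-L}\Big)\ge cL^{-s}. \tag{19}$$

The smallest admissible $L$ is of order $(\log N/\log\log N)^{1/5}$. This proves the lower bound in (5).

**Step 6.** For the Born model, choose $P\in\mathcal E$ satisfying (10) and the $\lambda+1$ linear conditions

$$\int_{1/2}^1P(r)\,j_l(kr)^2r^2\,dr=0,\qquad0\le l\le\lambda.$$

The argument following (12), with plane waves in place of $u_\pm$, gives $2\|F_B[P]\|\le\sigma^8$.

Let $p$ be a real polynomial of degree at most $L$, and let $|p|$ be the Euclidean norm of its coefficients. Put $H_p(x)=\varphi(4x)p(x)$. Then $\|H_p\|_{H^s}\le L^C|p|$. We use the fact that, for polynomials of degree at most $2L$, the coefficient norm and the $L^2$ norm on a fixed ball agree up to a factor $C^L$.

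Suppose that $|p|=1$. Then $\int H_p\,p\ge C^{-L}$, so some moment of $H_p$ of order at most $L$ has modulus at least $C^{-L}$. The corresponding Taylor coefficient of $\widehat{H_p}$ has modulus at least $C^{-L}/L!$. Comparing $\widehat{H_p}$ with its Taylor polynomial of degree $2L$, we get

$$\|\widehat{H_p}\|_{L^2(B_{2k})}\ge\frac{C^{-L}}{L!}-\frac{C^L}{(2L)!}\ge L^{-2L}.$$

The image of $d\theta\,d\hat x$ under $\xi=k(\hat x-\theta)$ has density proportional to $1/|\xi|$ on $B_{2k}$. Hence $\|F_B[H_p]\|\ge\sigma|p|$.

Lemma 4.1 applies to the affine maps $f_\pm(p)=F_B[H_p\pm P]$, with $n\ge L^3/6$. We obtain (19) for $m\le N\le\exp(L^4\log L)$. This proves the lower bound in (6) and completes the proof of Theorem 4.1. □

## 5 Application to the initialization of EKI

In this section $m=1$, as in [7]. The distribution $\mu_L$ above depends on the library size. We first show that the two exponents already separate for one fixed distribution.

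**Corollary 5.1.** *There is a probability measure $\mu$ on the smooth real contrasts in $X$ for which (1) satisfies*

$$\mathbb E\|q-\hat q\|_{L^2}=(\log N)^{-s/5+o(1)}\qquad\text{as }N\to\infty.$$

*For the same $\mu$, the expected error in the Born model is at most $(\log N)^{-s/4+o(1)}$.*

*Proof.* Both upper bounds follow from Theorem 4.1. Let $\mu$ be the mixture of the measures $\mu_{2^\nu}$, $\nu\ge\nu_0$, with weights proportional to $\nu^{-2}$, where $\nu_0$ is large. Given $N$, take the smallest $L=2^\nu$ with $N\le\exp(L^5\log L)$. The unknown comes from this component with probability at least $c(\log\log N)^{-2}$.

Condition on this event and on the components of all library members. By (10), contrasts from other components are at distance at least $cL^{-s}$ from $q$, because their $L^2$ norms differ from that of $q$ by this much. If the library contains members of the component of $q$, Lemma 4.1 shows that the nearest of them has the wrong sign with probability at least $1/4$. In either case, the error is at least $cL^{-s}$ with conditional probability at least $1/4$. □

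In practice the observation is noisy, and the library may be enlarged by evaluating a surrogate. Suppose that the observation and each stored pattern carry an error of norm at most $\delta$. Let $\mathcal R_N^\delta$ be the supremum of the expected error of (1) over all $\mu$ and all such measurable errors.

**Corollary 5.2.** *For large $N$ and small $\delta>0$,*

$$\mathcal R_N^\delta\asymp\Big(\frac{\log N}{\log\log N}\Big)^{-s/5}+\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)^{-s}.$$

*Proof.* In Step 1, take the largest $L$ that also satisfies $\delta\le L^{-3L}$. Computed and true misfits differ by at most $2\delta$. Whenever the cell of $q$ contains a library member, the selected member therefore has true misfit at most $L^{-3L}+4\delta\le5L^{-3L}$. Proposition 2.2 gives the upper bound.

The first term of the lower bound is (5). For the second, take the smallest $L$ with $L^{-L}\le\delta$, and let $\mu$ be uniform on $\{\pm P/k^2\}$. By Lemma 4.2 with $W=0$, the observation $F[P]$ is admissible for both signs. The estimator is then independent of $q$, and its expected error is at least $k^{-2}\|P\|_{L^2}$. □

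Consequently, the library attains the accuracy permitted by the noise precisely when

$$\log N\gtrsim\frac{\log^5(1/\delta)}{(\log\log(1/\delta))^4}.$$

Conversely, a surrogate with $\log(1/\delta)\asymp(\log N)^{1/5}(\log\log N)^{4/5}$ preserves the rate of exact labels. Under the contraction assumption of [7], the neural operators of [7, Theorem 4.1] reach this accuracy, for each incident wave, with depth of the same order.

Our lower bounds concern sampled libraries, the misfit in (1), and least favorable distributions. They leave open the rate for a prescribed prior such as a Gaussian field, for designed libraries, and for other misfit norms.

## References

[1] G. S. Alberti and M. Santacesaria. Calderón's inverse problem with a finite number of measurements. *Forum of Mathematics, Sigma*, 7:e35, 2019.

[2] G. Alessandrini. Stable determination of conductivity by boundary measurements. *Applicable Analysis*, 27:153–172, 1988.

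[3] G. Biau, F. Cérou, and A. Guyader. Rates of convergence of the functional $k$-nearest neighbor estimate. *IEEE Transactions on Information Theory*, 56:2034–2040, 2010.

[4] G. Biau, F. Cérou, and A. Guyader. New insights into approximate Bayesian computation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 51:376–403, 2015.

[5] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2:295–317, 1967.

[6] D. Colton and R. Kress. *Inverse Acoustic and Electromagnetic Scattering Theory*. Springer, fourth edition, 2019.

[7] T. Furuya and J.-N. Wang. Quantitative approximation theorems for scattering neural operators. Preprint.

[8] P. Hähner. A periodic Faddeev-type solution operator. *Journal of Differential Equations*, 128:300–308, 1996.

[9] P. Hähner and T. Hohage. New stability estimates for the inverse acoustic inhomogeneous medium problem and applications. *SIAM Journal on Mathematical Analysis*, 33:670–685, 2001.

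[10] M. A. Iglesias, K. J. H. Law, and A. M. Stuart. Ensemble Kalman methods for inverse problems. *Inverse Problems*, 29:045001, 2013.

[11] M. I. Isaev. Exponential instability in the inverse scattering problem on the energy interval. arXiv:1012.5526, 2010.

[12] M. I. Isaev and R. G. Novikov. New global stability estimates for monochromatic inverse acoustic scattering. *SIAM Journal on Mathematical Analysis*, 45:1495–1504, 2013.

[13] H. Koch, A. Rüland, and M. Salo. On instability mechanisms for inverse problems. *Ars Inveniendi Analytica*, Paper No. 7, 2021.

[14] S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 41:1028–1039, 1995.

[15] N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems*, 17:1435–1444, 2001.

[16] S. Meng. Low-rank-assisted inverse medium scattering: Lipschitz stability and ensemble Kalman filter. arXiv:2604.06379, 2026.

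[17] R. G. Novikov. New global stability estimates for the Gel'fand–Calderón inverse problem. *Inverse Problems*, 27:015001, 2011.

[18] L. Sarieddine and R. Jimenez. Singular value counts and metric entropy in Calderón's inverse conductivity problem. arXiv:2611.37652, 2026.

[19] A. Sentenac, P. C. Chaumet, and K. Belkebir. Beyond the Rayleigh criterion: grating assisted far-field optical diffraction tomography. *Physical Review Letters*, 97:243901, 2006.

[20] P. Stefanov. Stability of the inverse problem in potential scattering at fixed energy. *Annales de l'Institut Fourier*, 40:867–884, 1990.

[21] J. Sylvester and G. Uhlmann. A global uniqueness theorem for an inverse boundary value problem. *Annals of Mathematics*, 125:153–169, 1987.
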